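# Graph Scattering Is Exponentially More Stable than Linear Filtering of Equal Selectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering transforms alternate fixed graph filters with a pointwise modulus. Their success is usually explained by saying that the modulus lets them tell nearby frequencies apart while staying stable to perturbations of the graph, which linear filters supposedly cannot do. The known stability theorems do not prove this. They pass a bound from the filters to the network, so they cannot show that the network is better than a filter.

We prove the claim, with an exponential gap, for the error at the worst node. The task is to reject frequencies below $\lambda_0$ and keep those above $e^{\delta}\lambda_0$, up to a ripple $\eta$. A scattering transform with three filters does this with no ripple and with stability constant at most $4\sqrt{\log N}/\delta$ on all $N$-node graphs. For permutation equivariant linear architectures, convolutional or not, the best possible coefficient of $\sqrt{\log N}$ is $\eta^{-(\pi+o(1))/\delta}$. Nonlinear architectures keep a cost polynomial in $1/\delta$ on sums of boundedly many frequencies. In the Euclidean norm there is no gap beyond a constant factor.

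## 1 Introduction

Linear filters are the best understood way to extract frequency content from data, and their limits are known precisely. Convolutional networks differ from them only by pointwise nonlinearities, yet they behave very differently. Mallat [1] accounted for the difference through the scattering transform, a convolutional network with fixed wavelet filters that retains high-frequency information and is stable to deformations.

Gama, Bruna and Ribeiro [2] carried this program to network data. They showed that a graph scattering transform (GST) is stable to relative perturbations of the graph, under a structural constraint, when its filters satisfy $|\lambda h'(\lambda)|\le C$. Such filters cannot distinguish frequencies whose ratio is close to one. They argued that the nonlinearity restores this ability without harming stability. In [3] the same argument is offered as the reason why graph neural networks (GNNs) outperform linear graph filters.

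To turn the argument into a theorem, one needs a selection task that a nonlinear architecture performs stably, and a proof that no linear architecture does. We supply both. The table gives the stability constants for resolving a relative frequency gap $\delta$ with ripple $\eta$.

| Error measured | Best linear architecture | Scattering | Any architecture |
|---|---|---|---|
| in Euclidean norm | $\le 2/\delta$ | | $\ge(1-2\eta)/\delta$ |
| at the worst node, per unit of $\sqrt{\log N}$ | $\eta^{-(\pi+o(1))/\delta}$ | $\le 4/\delta$ | $\ge(1-2\eta)/\delta$ |

The first row shows that the Euclidean norm used in [2, 3] cannot detect an advantage on this task. The second row is our main contribution. Its lower bound uses only uniform dilations of the edge weights, which are the mildest perturbations considered in [2]. Its upper bounds allow arbitrary mixtures of dilations and contractions.

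Section 2 reviews earlier work, and Section 3 defines the architectures. Section 4 introduces the task (Sec. 4.1), bounds the nodewise error of wavelets and GSTs (Secs. 4.2 and 4.3), states the barrier for linear architectures (Sec. 4.4), and treats sums of frequencies (Sec. 4.5). Section 5 works out an exact example, and Section 6 concludes. Proofs are in the supplementary materials.

## 2 Related Work

Stability of graph scattering is studied in [2, 4, 5], and that of GNNs in [3, 6]. These bounds are in Euclidean or weighted Euclidean norms, and the bound of [3] remains in use in recent work [7]. The closest result on the benefit of nonlinearity is due to Pfrommer, Gama and Ribeiro [8]. They show that a one-layer GNN distinguishes at least as many pairs of signals as its own filter bank, and more for $\tanh$. That comparison is qualitative and concerns one fixed bank. A related trade-off for graphs sampled from manifolds is discussed in [9]. We know of no earlier quantitative separation from all linear architectures. Nodewise certificates are computed for individual instances in [10], and [11] shows that small reweightings can drastically change how a random walk mixes.

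Several of our tools have precedents.

- Entropy controls gradients of heat kernels in [12], and a related argument bounds electrical flows in [13].
- That boundedness outside $L^2$ forces a multiplier to be holomorphic goes back to [14]. The passage between the hypercube and univariate polynomials is standard [15].
- Theorem 2(i) adapts the polynomial method of [16, 17]. The filter in Theorem 2(iii) is built from a Kaiser-type window; see [18] for the underlying approximation problem.
- The nonlinearity in Theorem 1 is a version of the minmod limiter, which circumvents Godunov's barrier for linear numerical schemes [19].
- The exponent $2s-1$ and the interpolation argument in Theorem 3 are familiar from super-resolution [20] and the method of moments [21].

## 3 Graph scattering transforms

### 3.1 Network data

Graphs are finite and undirected, with positive edge weights $w_{uv}$. A signal is a real vector $x$ indexed by the nodes. The graph shift operator is the Laplacian
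$$(Sx)(v)=\sum_u w_{uv}\,\big(x(v)-x(u)\big),$$
and its eigenvalues are the frequencies. A function $h:[0,\infty)\to\mathbb R$ defines the graph convolution $h(S)$. We write $\|\cdot\|_q$ for the $\ell^q$ norm and for the operator norm it induces. Logarithms are natural, and $c,C$ denote positive absolute constants.

An *architecture* is any map $(S,x)\mapsto F(S,x)$ that returns a signal on the same nodes and satisfies $F(P^{\mathsf T}SP,P^{\mathsf T}x)=P^{\mathsf T}F(S,x)$ for all permutation matrices $P$. It is *linear* if $F(S,\cdot)$ is linear for each $S$. A linear architecture may depend on the graph in any equivariant way. For instance, it may use a different filter on every graph.

### 3.2 Graph wavelets and graph scattering transforms

We call $h$ a *diffusion filter of mass at most $B$* if
$$h(\lambda)=\int_{[0,\infty)}e^{-t\lambda}\,d\mu(t)$$
for a signed measure $\mu$ of total variation at most $B$. The heat wavelets $e^{-t\lambda}-e^{-2t\lambda}$ have mass 2 at every scale. The PageRank filter $\lambda_0/(\lambda_0+\lambda)$ and its powers have mass 1. Since $e^{-tS}$ is symmetric and stochastic, $\|h(S)\|_q\le B$ for $q\in\{1,\infty\}$.

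Given filters $h_1,\dots,h_J$ and a path $p=(j_1,\dots,j_\ell)$ with $\ell\ge1$, the GST computes the signal
$$x_p(S)=\Big|h_{j_\ell}(S)\cdots\big|h_{j_1}(S)x\big|\cdots\Big|$$
and the pooled coefficient $\phi_p=\|x_p(S)\|_1/N$. A *linear readout* is a fixed linear combination of the signals $x_p(S)$, and it is an architecture. Its average over the nodes is a linear function of the pooled coefficients, like the classifiers used in [2].

## 4 Stability and selectivity

### 4.1 Perturbation model

For two graphs with the same edges, the relative size of the perturbation is
$$d(S,\hat S)=\max_{e}\big|\log(\hat w_e/w_e)\big|.$$
We impose no structural constraint. A uniform dilation $\hat S=e^{\varepsilon}S$ has size $|\varepsilon|$. In the model of [2] its error matrix is a multiple of the identity, so it also meets the constraint imposed there.

For $N\ge2$, the *nodewise stability constant* $\kappa_N(F)\in[0,\infty]$ is the least number such that
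$$\|F(\hat S,x)-F(S,x)\|_\infty\le\kappa_N(F)\,d(S,\hat S)\,\|x\|_\infty \tag{1}$$
for all signals and all such pairs of graphs with at most $N$ nodes. Using $\|\cdot\|_2$ on both sides defines the Euclidean constant $\kappa^{(2)}_N(F)$.

Fix a cutoff $\lambda_0>0$, a gap $\delta\in(0,1]$ and a ripple $\eta\in[0,1/20]$. An architecture is *$(\delta,\eta)$-selective* if, on every graph and for every eigenvector $v$ with eigenvalue $\lambda$,
$$
\begin{aligned}
\|F(S,v)\|_\infty&\le\eta\|v\|_\infty &&\text{when }\lambda\le\lambda_0 &&\text{(stopband)},\\
\big\|\,|F(S,v)|-|v|\,\big\|_\infty&\le\eta\|v\|_\infty &&\text{when }\lambda\ge e^{\delta}\lambda_0 &&\text{(passband)}.
\end{aligned}
$$
For a convolution this is the usual magnitude specification of a high-pass filter. We first record that nonlinearities bring almost nothing to this task in the Euclidean norm.

**Proposition 1 (No Euclidean separation).** *Every $(\delta,\eta)$-selective architecture satisfies $\kappa_N\ge(1-2\eta)/\delta$ and $\kappa_N^{(2)}\ge(1-2\eta)/\delta$. Some graph convolution is $(\delta,0)$-selective and has $\kappa^{(2)}_N\le2/\delta$ for all $N$.*

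**Remark 1.** For a signal with entries $\pm1$, a Euclidean bound $\varepsilon\|x\|_2$ allows an error of $\varepsilon\sqrt N$ at a node. A decision taken at each node therefore needs (1). The pooled coefficients, in turn, are $\ell^1$ norms. Theorems 1 and 2 hold unchanged with $\ell^1$ in place of $\ell^\infty$ in (1), because all the matrices in their proofs are symmetric.

### 4.2 Stability of graph wavelets

A coarse wavelet aggregates over very long walks, and the perturbation acts at every step. The accumulated error is nevertheless controlled by the entropy of the walk, which never exceeds $\log N$.

**Proposition 2 (Nodewise wavelet stability).** *If $h$ is a diffusion filter of mass at most $B$, then on graphs with $N$ nodes*
$$\|h(\hat S)-h(S)\|_q\le B\sqrt{\tfrac12\log N}\;d(S,\hat S),\qquad q\in\{1,\infty\}.$$
*The order $\sqrt{\log N}$ is attained by $h(\lambda)=e^{-\lambda}$.*

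The bound does not involve the scale, the degrees or the spectral gap, and it has no second-order remainder.

### 4.3 Stability of graph scattering transforms

The layer-by-layer recursion of [2] passes this estimate to the whole transform.

**Proposition 3 (Nodewise GST stability).** *If all $h_j$ are diffusion filters of mass at most $B$, then for every path $p$ of length $\ell$ and $q\in\{1,\infty\}$,*
$$\|x_p(\hat S)-x_p(S)\|_q\le \ell B^{\ell}\sqrt{\tfrac12\log N}\;d(S,\hat S)\,\|x\|_q .$$

One layer already gives perfect selectivity. Let $g$ be increasing with $g(\lambda_0)=0$, and put $\beta=g(e^\delta\lambda_0)$. Take the bank $h_1=1$, $h_2=g$, $h_3=g-\beta$, with the readout
$$F_g(S,x)=\frac12|x|+\frac1{2\beta}\Big(|h_2(S)x|-|h_3(S)x|\Big). \tag{2}$$

**Theorem 1 (Selective and stable scattering).** *The architecture $F_g$ is $(\delta,0)$-selective.*

*(i) For $g(\lambda)=(\lambda-\lambda_0)/(\lambda+\lambda_0)$, we have $\kappa_N(F_g)\le4\sqrt{\log N}/\delta$.*

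*(ii) For the one-hop filter $g(\lambda)=\lambda/\lambda_0-1$, inequality (1) holds with constant $2\Delta/(\lambda_0\delta)$ on graphs of any size whose weighted degrees are at most $\Delta$.*

The filters in (i) are analytic, form a frame, and satisfy $|\lambda h_j'(\lambda)|\le1/2$, as required in [2]. None of them is sharp. The sharp transition comes from the corner of the modulus, which acts where a filter changes sign. The large readout weights are included in the stability constant.

### 4.4 Instability of linear architectures

Our main result is that no linear architecture comes close to Theorem 1.

**Theorem 2 (Barrier for linear architectures).** *Let $F$ be linear and $(\delta,\eta)$-selective.*

*(i) For every $N\ge2$,*
$$\kappa_N(F)\ge c\,\min\{e^{c/\delta},\,N^{c}\},$$
*and this holds already on graphs whose weighted degrees are at most $2\lambda_0$.*

*(ii) If $\eta>0$ and $\log N\ge\big(20\,\delta^{-1}\log(1/\eta)\big)^{16}$, then*
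$$\kappa_N(F)\ge\eta\left(\frac1{140\,\eta\log(1/\eta)}\right)^{\pi/\delta}.$$

*Both bounds use only uniform dilations of hypercubes.*

*(iii) Conversely, for $\eta>0$ there is a $(\delta,\eta)$-selective graph convolution such that, for all $N$,*
$$\kappa_N\le\left(\frac{C\log^4(1/\eta)}{\eta}\right)^{\pi/\delta}\sqrt{\log N}.$$

On the graphs of part (i) the cutoff is a high frequency, and Theorem 1(ii) gives the constant $4/\delta$ at every size. Parts (ii) and (iii) identify the exact exponential rate. To state it, put $K(F)=\sup_{N\ge2}\kappa_N(F)/\sqrt{\log N}$.

**Corollary 1 (Exponential separation).** *The infimum of $K(F)$ over all $(\delta,\eta)$-selective architectures lies between $0.9/\delta$ and $4/\delta$, and a GST achieves the upper value. The infimum over linear ones is*
$$\eta^{-(\pi+o(1))/\delta}\qquad\text{as }\delta,\eta\to0^+.$$

Indeed, the first assertion combines Proposition 1 and Theorem 1(i). For the second, use Theorem 2(iii), and use Theorem 2(ii) at the smallest $N$ it allows. There $\sqrt{\log N}$ is only polynomial in $\delta^{-1}\log(1/\eta)$.

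The reason for the barrier is analytic. Nodewise stability forces the change in frequency response to extend to a bounded holomorphic function on a half-plane. If such a function has a bump of relative width $\delta$ on the real axis, it must be exponentially large near the imaginary axis.

**Remark 2.** Equivariance is not needed if the passband condition is imposed with its sign, as $\|F(S,v)-v\|_\infty\le\eta\|v\|_\infty$. Averaging over all relabelings then makes a linear map equivariant, preserves selectivity, and does not increase $\kappa_N$.

### 4.5 Sums of frequencies

A nonlinear architecture is not determined by its action on eigenvectors, so we also consider superpositions. Call $x$ an *$s$-tone signal* if it is a sum of at most $s$ eigenvectors with eigenvalues outside $(\lambda_0,e^\delta\lambda_0)$. Let $x_+$ be its passband component. An architecture *separates $s$ tones* if $F(S,x)=x_+$ for every $s$-tone signal on every graph. Let $\mathrm{Lip}(F)$ be the supremum over graphs of the Lipschitz constant of $F(S,\cdot)$ in $\ell^\infty$.

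**Theorem 3 (Separation of $s$ tones).** *Let $H=\lambda_0(\lambda_0I+S)^{-1}$. There is a function $\psi:\mathbb R^{2s}\to\mathbb R$, applied at each node, such that*
$$F(S,x)=\psi(x,Hx,\dots,H^{2s-1}x)$$
*separates $s$ tones and satisfies*
$$\mathrm{Lip}(F)\le2(20/\delta)^{2s-1},\qquad \kappa_N(F)\le2(20/\delta)^{2s-1}\sqrt{\log N}.$$
*Conversely, every architecture that separates $s$ tones has $\mathrm{Lip}(F)\ge\frac14(2\delta)^{-(2s-1)}$. It also has $\kappa_N(F)\ge\frac14(2\delta)^{-s}$ once $\log N\ge(Cs^2/\delta)^4$.*

For each fixed $s$, one convolutional layer and one nodewise nonlinearity thus reproduce the ideal filter at a cost polynomial in $1/\delta$. Linear architectures pay an exponential cost already for $s=1$. The converse shows that the advantage depends on spectral sparsity.

## 5 An exact example

The gap is visible at moderate sizes. Take the hypercube of dimension $n=2m$ with edge weights $\lambda_0/n$. Its eigenvalues are $\lambda_0i/m$ for $0\le i\le n$. Set $e^\delta=1+1/m$ and $\eta=0$.

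A linear architecture acts by a scalar on each eigenspace (Appendix D.1). Dilating by $e^\delta$ moves level $m$ from the stopband to the passband and leaves every other level in its band. If $\kappa_N$ is finite, the scalars are continuous along the dilation. The operator therefore changes by $\pm\Pi$, where $\Pi$ is the projection onto level $m$.

The entries in a row of $\Pi$ depend only on Hamming distance. Those at distance $j$ sum to $2^{-n}\binom nm$ times the coefficient of $z^j$ in $(1-z^2)^m$. Hence
$$\delta\,\kappa_N\ge\|\Pi\|_\infty=\binom nm2^{-m}\asymp\sqrt{N/\log N}.$$
For scattering, Theorem 1(ii) gives the constant $2e^\delta/\delta$ on all graphs with degrees at most $e^\delta\lambda_0$, which include these.

| Nodes | Frequency ratio $e^\delta$ | Every linear architecture | Scattering |
|---|---|---|---|
| $2^{10}$ | $6/5$ | $\ge7.8/\delta$ | $\le2.4/\delta$ |
| $2^{20}$ | $11/10$ | $\ge180/\delta$ | $\le2.2/\delta$ |
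| $2^{30}$ | $16/15$ | $\ge4733/\delta$ | $\le2.14/\delta$ |

## 6 Conclusions

We compared linear and nonlinear graph architectures at equal frequency selectivity. When the error must be controlled at every node, scattering has a cost linear in the resolution $1/\delta$. Every linear architecture has an exponential cost, whose rate we determined.

The results concern worst-case graphs, the combinatorial Laplacian, and reweightings of a fixed edge set. The sharp rate is proved only for very large graphs, while an exponential barrier already appears at $\log N\asymp1/\delta$. For $s\ge2$ tones we determined the optimal power of $1/\delta$ for perturbations of the signal. For perturbations of the graph alone, we only place it between $s$ and $2s-1$.

## References

[1] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, 2012.

[2] F. Gama, J. Bruna, and A. Ribeiro, "Stability of graph scattering transforms," arXiv:1906.04784.

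[3] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," arXiv:1905.04497.

[4] D. Zou and G. Lerman, "Graph convolutional neural networks via scattering," arXiv:1804.00099.

[5] M. Perlmutter, A. Tong, F. Gao, G. Wolf, and M. Hirn, "Understanding graph neural networks with generalized geometric scattering transforms," arXiv:1911.06253.

[6] L. Ruiz, F. Gama, and A. Ribeiro, "Graph neural networks: Architectures, stability and transferability," arXiv:2008.01767.

[7] M. Schmidt and G. Mateos, "Stabilizing filters for graph signal generation," arXiv:2610.28318.

[8] S. Pfrommer, F. Gama, and A. Ribeiro, "Discriminability of single-layer graph neural networks," arXiv:2010.08847.

[9] Z. Wang, L. Ruiz, and A. Ribeiro, "Geometric graph filters and neural networks: Limit properties and discriminability trade-offs," arXiv:2305.18467.

[10] A. Bojchevski and S. Günnemann, "Certifiable robustness to graph perturbations," *NeurIPS*, 2019.

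[11] J. Hermon and Y. Peres, "On sensitivity of mixing times and cutoff," arXiv:1610.04357.

[12] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," arXiv:1111.4853.

[13] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint (cited from memory).

[14] J.-L. Clerc and E. M. Stein, "$L^p$-multipliers for noncompact symmetric spaces," *Proc. Natl. Acad. Sci. USA*, 1974.

[15] A. Eskenazis and P. Ivanisvili, "Polynomial inequalities on the Hamming cube," *Probab. Theory Related Fields*, 2020.

[16] R. Paturi, "On the degree of polynomials that approximate symmetric Boolean functions," *STOC*, 1992.

[17] A. Razborov, "Quantum communication complexity of symmetric predicates," *Izv. Math.*, 2003.

[18] A. Eremenko and P. Yuditskii, "Uniform approximation of sgn $x$ by polynomials and entire functions," *J. Anal. Math.*, 2007.

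[19] A. Harten, "High resolution schemes for hyperbolic conservation laws," *J. Comput. Phys.*, 1983.

[20] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," preprint, 2015.

[21] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

---

# Supplementary Materials

## A Proof of Proposition 1: No Euclidean separation

Take a single edge of weight $\lambda_0/2$ and $v=(1,-1)$, whose eigenvalue is $\lambda_0$. Dilating by $e^\delta$ moves $v$ to the passband, so each entry of the output changes by at least $1-2\eta$. This gives both lower bounds.

For the upper bound, let $G$ vanish on $(-\infty,0]$, and let $G'$ be the symmetric tent on $[0,\delta]$ of height $2/\delta$. The filter $h(\lambda)=G(\log(\lambda/\lambda_0))$, with $h(0)=0$, is $(\delta,0)$-selective.

Write $d=d(S,\hat S)$. Then $e^{-d}S\preceq\hat S\preceq e^dS$, and the two matrices have the same kernel. On its orthogonal complement, operator monotonicity of the logarithm gives $\|\log\hat S-\log S\|_2\le d$.

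By Fejér's formula, $G'(y)=\int e^{i\tau(y-\delta/2)}\varphi(\tau)\,d\tau$ with $\varphi\ge0$ and $\int\varphi=2/\delta$. Thus
$$G(y)=G(\delta/2)+\int\frac{e^{i\tau(y-\delta/2)}-1}{i\tau}\,\varphi(\tau)\,d\tau .$$
Symmetric matrices satisfy $\|e^{i\tau X}-e^{i\tau Y}\|_2\le|\tau|\,\|X-Y\|_2$. Therefore $\|h(\hat S)-h(S)\|_2\le2d/\delta$. ∎

## B Proof of Propositions 2 and 3: Nodewise stability

Join the two graphs by the weights $w_e^{1-\theta}\hat w_e^{\theta}$ for $0\le\theta\le1$. Fix $\theta$, and let $S$ and $w$ now denote the Laplacian and the weights at that value. The derivative of $w_e$ in $\theta$ is $a_ew_e$, where $|a_e|\le d$ and $d$ is the distance between the two original graphs.

Fix a node $o$, a time $t$ and a signal $x$, and restrict to the connected component of $o$. Put $p_\tau=e^{-\tau S}\mathbf 1_{\{o\}}$ and $f_\tau=e^{-(t-\tau)S}x$. For $\tau>0$, the vector $p_\tau$ is a strictly positive probability distribution. Write $\nabla_e$ for the difference across an edge $e=\{u,v\}$, and set $\bar p_\tau(e)=p_\tau(u)+p_\tau(v)$. Duhamel's formula gives
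$$\partial_\theta(e^{-tS}x)(o)=-\int_0^t\sum_ea_ew_e\,\nabla_ep_\tau\,\nabla_ef_\tau\,d\tau .$$
By Cauchy–Schwarz, its modulus is at most $d\sqrt{I_1I_2}$, where
$$I_1=\int_0^t\sum_ew_e\frac{(\nabla_ep_\tau)^2}{\bar p_\tau(e)}\,d\tau,\qquad I_2=\int_0^t\sum_ew_e\,\bar p_\tau(e)\,(\nabla_ef_\tau)^2\,d\tau .$$

For $I_1$, the inequality $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$ yields
$$\frac{d}{d\tau}\Big(-\sum_vp_\tau(v)\log p_\tau(v)\Big)=\sum_ew_e\,\nabla_ep_\tau\,\nabla_e\log p_\tau\ge2\sum_ew_e\frac{(\nabla_ep_\tau)^2}{\bar p_\tau(e)} .$$
The entropy starts at 0 and stays below $\log N$. Hence $I_1\le\frac12\log N$.

For $I_2$, a direct computation gives
$$\frac d{d\tau}\langle p_\tau,f_\tau^2\rangle=\big\langle p_\tau,\;2f_\tau\,Sf_\tau-S(f_\tau^2)\big\rangle=\sum_ew_e\,\bar p_\tau(e)(\nabla_ef_\tau)^2 .$$
Hence $I_2\le\langle p_t,x^2\rangle\le\|x\|_\infty^2$.

Integrating in $\theta$ proves Proposition 2 for $h(\lambda)=e^{-t\lambda}$ and $q=\infty$. Integrating against $\mu$ gives every diffusion filter, and symmetry gives $q=1$.

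For sharpness, take the hypercube $\{\pm1\}^n$ with all weights equal to $w$. The row of $e^{-S}$ at the all-ones vertex is the law of $n$ independent signs with mean $e^{-2w}$. By the central limit theorem, the laws for $w=1$ and $w=e^{1/\sqrt n}$ stay a positive distance apart in $\ell^1$, while $d=1/\sqrt n$.

For Proposition 3, let $e_\ell$ be the error after $\ell$ layers. The modulus is nonexpansive, and the input to layer $\ell$ has norm at most $B^{\ell-1}\|x\|_q$. Thus
$$e_\ell\le Be_{\ell-1}+B^\ell\sqrt{\tfrac12\log N}\,d\,\|x\|_q,\qquad e_0=0,$$
and the claim follows by induction. ∎

## C Proof of Theorem 1: Selective and stable scattering

If $Sv=\lambda v$, then (2) gives
$$F_g(S,v)=\frac12\Big(1+\frac{|g(\lambda)|-|g(\lambda)-\beta|}{\beta}\Big)|v| .$$
The factor is 0 when $g(\lambda)\le0$ and 1 when $g(\lambda)\ge\beta$. This proves selectivity. For an arbitrary signal, (2) also gives
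$$\|F_g(\hat S,x)-F_g(S,x)\|_\infty\le\beta^{-1}\|g(\hat S)-g(S)\|_\infty\|x\|_\infty .$$

In case (i), $g-1=-2\lambda_0/(\lambda_0+\lambda)$ has mass 2, and $\beta=\tanh(\delta/2)\ge0.46\,\delta$. Proposition 2 gives $\kappa_N\le\sqrt{2\log N}/\beta\le4\sqrt{\log N}/\delta$.

In case (ii), Hölder's inequality keeps the degrees at most $\Delta$ along the path of Appendix B. Hence $\|\hat S-S\|_\infty\le2\Delta\,d(S,\hat S)$. Since $\beta=e^\delta-1\ge\delta$, the claim follows. ∎

## D Proof of Theorem 2: Barrier for linear architectures

### D.1 Linear architectures on the hypercube

Let $S_t$ be the Laplacian of $\{\pm1\}^n$ with all weights $t/4$, and let $o$ be the all-ones vertex. The character $\chi_A(y)=\prod_{i\in A}y_i$ has eigenvalue $t|A|/2$. Define
$$f_i=\binom ni^{-1}\sum_{|A|=i}\chi_A,\qquad v_k=f_{2k}.$$
Then $S_tv_k=tk\,v_k$ and $v_k(o)=1$. The function $f_i$ is a normalized Krawtchouk polynomial, of degree at most $i$ in the coordinate mean $\bar y$.

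We use Markov's inequality: a real polynomial $P$ of degree at most $r$ satisfies $\max_J|P'|\le(2r^2/|J|)\max_J|P|$ on any interval $J$.

**Lemma 1.** *If $n\ge64M^4$, then for all real $a_1,\dots,a_M$,*
$$\Big\|\sum_{k=1}^Ma_kv_k\Big\|_\infty\le2\max_{0\le z\le1}\Big|\sum_{k=1}^Ma_kz^k\Big| . \tag{3}$$
*Consequently, suppose a real matrix $T$ satisfies $Tv_k=D(k)v_k$ for $1\le k\le M$. Then there is a holomorphic function $g$ on $\operatorname{Re}\zeta>0$, real on the positive axis, with $|g|\le2\|T\|_\infty$ and $g(k)=D(k)$ for $1\le k\le M$.*

*Proof.* Write $\sum a_kv_k(y)=Q(\bar y)$ with $\deg Q\le2M$, and let $\|Q\|$ be the maximum of $|Q|$ on $[-1,1]$. Let $Y$ consist of independent signs with mean $u\in[-1,1]$. Then $\mathbb E\,Q(\bar Y)=\sum a_ku^{2k}$. By Markov's inequality,
$$|\mathbb E\,Q(\bar Y)-Q(u)|\le4M^2\|Q\|\;\mathbb E|\bar Y-u|\le\frac{4M^2}{\sqrt n}\|Q\|\le\tfrac12\|Q\| .$$
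Choosing $u$ to maximize $|Q|$ gives (3).

Evaluating $T\sum a_kv_k$ at $o$ shows that the functional $\sum a_kz^k\mapsto\sum a_kD(k)$ has norm at most $2\|T\|_\infty$ on a subspace of $C[0,1]$. By the Hahn–Banach and Riesz theorems, it is represented by a real measure $\nu$ of total variation at most $2\|T\|_\infty$. Take $g(\zeta)=\int_{(0,1]}z^\zeta\,d\nu(z)$. ∎

Now let $F$ be linear and selective, and let $2^n\le N$. We may assume that $\kappa=\kappa_N(F)$ is finite. By Proposition 1, $\kappa\ge0.9$.

The matrix $F(S_t,\cdot)$ commutes with coordinate flips, so it has every $\chi_A$ as an eigenvector. It also commutes with coordinate permutations, so the eigenvalue depends only on $|A|$. In particular $F(S_t,v_k)=m_t(k)v_k$ for a real number $m_t(k)$. By (1), $m_t(k)$ is continuous in $t$. Selectivity gives
$$|m_t(k)|\le\eta\ \text{ if }tk\le\lambda_0,\qquad \big||m_t(k)|-1\big|\le\eta\ \text{ if }tk\ge e^\delta\lambda_0. \tag{4}$$

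### D.2 Part (i)

We use Paturi's theorem [16] in the following form. There is $c_0\in(0,1]$ such that, for every integer $m\ge1$, a real polynomial that is within $1/3$ of 0 at $-m,\dots,0$ and within $1/3$ of 1 at $1,\dots,m$ has degree at least $c_0m$.

Put
$$\gamma=c_0/72,\qquad k_0=\Big\lfloor\min\Big\{\frac1{2\delta},\frac{\log_2N}4\Big\}\Big\rfloor,\qquad n=4k_0 .$$
If $\gamma n<1$, the claim follows from $\kappa\ge0.9$ by taking $c$ small. Assume $\gamma n\ge1$.

Let $t=\lambda_0/k_0$, $T=F(S_t,\cdot)-F(S_{t/2},\cdot)$ and $D=m_t-m_{t/2}$. Then $\|T\|_\infty\le\kappa$. Since $(k_0+1)/k_0\ge1+2\delta\ge e^\delta$, condition (4) gives
$$|D(k)|\le0.1\quad(k\le k_0),\qquad\big||D(k)|-1\big|\le0.1\quad(k_0<k\le2k_0).$$

Let $q_j(i)$ be the value of $f_i$ at distance $j$ from $o$. It is the average of $(-1)^{|A\cap A'|}$ over sets with $|A|=i$ and $|A'|=j$. Hence $q_j(i)=q_i(j)$, which is a polynomial of degree at most $j$ in $i$. Also $q_{n-j}(2k)=q_j(2k)$. Grouping row $o$ of $T$ by distance from $o$ gives
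$$D(k)=\sum_{j=0}^n\mu_j\,q_j(2k),\qquad\sum_j|\mu_j|\le\kappa . \tag{5}$$

Orthogonality of the characters gives $\binom njq_j(i)^2\le\|f_i\|_2^2=2^n/\binom ni$. Suppose that $|k-k_0|\le\gamma n$ and $\min\{j,n-j\}\ge18\gamma^2n$. Then $\binom nj\ge2^{18\gamma^2n}$. The binary entropy of $u$ is at least $4u(1-u)$, so $\binom n{2k}\ge2^{(1-16\gamma^2)n}/(n+1)$. Therefore
$$|q_j(2k)|\le\sqrt{n+1}\;2^{-\gamma^2n}.$$

Suppose that $\kappa\sqrt{n+1}\,2^{-\gamma^2n}\le0.05$. Deleting these values of $j$ from (5) leaves a polynomial $P(k)$ of degree at most $18\gamma^2n$, with $|P-D|\le0.05$ at the integers $|k-k_0|\le\gamma n$. At those integers, $P^2$ is within $1/3$ of the indicator of $k>k_0$. But its degree is at most $36\gamma^2n<c_0\lfloor\gamma n\rfloor$, which contradicts Paturi's theorem.

Hence $\kappa>2^{\gamma^2n}/(20\sqrt{n+1})$, which proves the bound. These hypercubes have degrees at most $\lambda_0$, and the graphs of Appendix A have degrees below $2\lambda_0$. ∎

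### D.3 Part (ii)

We may assume $\kappa\le\eta^{-\pi/\delta}$, since otherwise the bound holds. Set
$$p=\lceil\log(1/\eta)\rceil,\quad r=\lceil5\delta^{-1}\log(1/\eta)\rceil,\quad k_0=16r^3,\quad M=32r^4,\quad n=64M^4 .$$
Then $p\ge3$, $r\ge15$ and $\kappa e^{-r}\le\eta$. Also $n=2^{26}r^{16}$, so the hypothesis on $N$ gives $2^n\le N$.

*Step 1: a small dilation produces a narrow bump.* As $t$ runs from $\lambda_0/k_0$ to $e^\delta\lambda_0/k_0$, the value $m_t(k_0)$ changes by at least $1/2$. So this range contains $t$ and $t'=e^{\delta/p}t$ such that $D=m_{t'}-m_t$ satisfies
$$|D(k_0)|\ge\frac1{2p}.$$

Let $I=(\lambda_0/t',\,e^\delta\lambda_0/t)$. Its closure contains $k_0$, and its logarithmic length is
$$2a:=\delta(1+1/p)\le4/3.$$
Hence $I\subset[4r^3,64r^3]$.

For integers $k\le M$ outside $I$ we have $|D(k)|\le2\eta$. Below $I$ this is immediate from (4). Above $I$, the level stays in the passband throughout the dilation, so by continuity its response does not change sign.

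The matrix $T=F(S_{t'},\cdot)-F(S_t,\cdot)$ has norm at most $\kappa\delta/p$. Lemma 1 gives a holomorphic $g$ on the right half-plane with $|g|\le\kappa$ and $g(k)=D(k)$ for $1\le k\le M$.

*Step 2: from integers to real frequencies.* Both components of $[8r^2,M]\setminus I$ have length at least $4r^2$. So each point of this set lies in a closed interval $J$ of length $4r^2$ contained in the set.

Let $P$ be the Taylor polynomial of $g$ of degree $r$ at the center of $J$. The disk of radius $8r^2$ about that center lies in the half-plane. Cauchy's estimates give, on $J$,
$$|g-P|\le\kappa\sum_{i>r}4^{-i}\le\eta .$$
Thus $|P|\le3\eta$ at the integers of $J$. Every point of $J$ is within distance 1 of such an integer, and Markov's inequality gives $\max_J|P'|\le\frac12\max_J|P|$. It follows that $\max_J|P|\le6\eta$. Hence $|g|\le7\eta$ on $[8r^2,M]\setminus I$.

*Step 3: damping the two ends.* Put
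$$G(\zeta)=g(\zeta)\exp\Big(-\frac{r\zeta}{M}-\frac{8r^3}{\zeta}\Big).$$
The exponential has modulus at most 1 on the half-plane. It is at most $e^{-r}$ on $(0,8r^2]\cup[M,\infty)$, and it equals $e^{-1}$ at $k_0$. Therefore
$$|G|\le\kappa\ \text{ on }\operatorname{Re}\zeta>0,\qquad|G|\le7\eta\ \text{ on }(0,\infty)\setminus I,\qquad|G(k_0)|\ge\frac1{2ep}. \tag{6}$$

*Step 4: the maximum principle.* Write $\zeta=\zeta_*e^{y}$, where $\zeta_*$ is the geometric mean of the endpoints of $I$. Let $\Omega$ be the strip $|\operatorname{Im}y|<\pi/2$ with the two real rays $|y|\ge a$ removed. The principal root $R(y)=\sqrt{a^2-y^2}$ is holomorphic on $\Omega$. The identity $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ and the triangle inequality give
$$|\operatorname{Im}y|\le\operatorname{Re}R(y)\le|\operatorname{Im}y|+a . \tag{7}$$

Let $\sigma=\frac2\pi\log\frac{\kappa}{7\eta}$, which is positive. The function $G(\zeta_*e^y)e^{-\sigma R(y)}$ is bounded and holomorphic on $\Omega$. By (6) and (7), its modulus has upper limit at most $7\eta$ at every finite boundary point. By the maximum principle for bounded functions, the same bound holds throughout $\Omega$.

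The point corresponding to $k_0$ lies in $[-a,a]$, where $R\le a$. So
$$\frac1{2ep}\le7\eta\,e^{\sigma a}=7\eta\Big(\frac{\kappa}{7\eta}\Big)^{2a/\pi}.$$
Put $X=1/(14ep\eta)$. Since $X\le e^p$, we have $X^{p/(p+1)}\ge X/e$. Consequently
$$\kappa\ge7\eta\,X^{\frac\pi\delta\cdot\frac p{p+1}}\ge7\eta\,(14e^2p\eta)^{-\pi/\delta}.$$
Finally, $14e^2p\le140\log(1/\eta)$ for $\eta\le1/20$. ∎

### D.4 Part (iii)

Rescaling the argument of a filter preserves its mass. We may therefore take the transition band to be $[e^{-a},e^{a}]$, with $a=\delta/2$. For $b\ge2$, put $\sigma=b/a$, $R(y)=\sqrt{a^2-y^2}$ and
$$\varphi(y)=e^{-y^2}\left(\frac{\sinh(\sigma R(y)/2)}{\sigma R(y)/2}\right)^2 .$$
This function is entire, and it is nonnegative on the real line.

For real $|y|\ge a$ we have $\varphi(y)\le\min\{1,\,4\sigma^{-2}(|y|-a)^{-2}\}$, so $\int_{|y|\ge a}\varphi\le8/\sigma$. For $|y|\le1/\sigma$ we have $\sigma R(y)\in[b-1,b]$, so
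$$Z:=\int_{\mathbb R}\varphi\ge\frac{c\,e^b}{b^2\sigma}.$$

Define $G(y)=Z^{-1}\int_{-\infty}^y\varphi$ and $h(\lambda)=G(\log\lambda)$, with $h(0)=0$. The ripple of $h$ is at most $Cb^2e^{-b}$. This is at most $\eta$ if $e^b=C_1\log^2(1/\eta)/\eta$ for a large absolute constant $C_1$.

It remains to bound the mass of $h$. From (7) and $|\sinh z/z|\le e^{|\operatorname{Re}z|}$,
$$|G'(y)|\le Cb^2\sigma\,e^{\sigma|\operatorname{Im}y|}\,e^{-(\operatorname{Re}y)^2}\qquad\text{for }|\operatorname{Im}y|\le2 .$$
Let $\vartheta=\pi/2+1/\sigma<2$ and $h_0(\zeta)=h(\zeta)-\zeta/(1+\zeta)$. Integrating $G'$ along horizontal lines gives
$$|h_0(\zeta)|\le Cb^2\sigma\,e^{\pi\sigma/2}\min\{|\zeta|,|\zeta|^{-1}\}\qquad\text{for }|\arg\zeta|\le\vartheta .$$

Let $\Gamma$ be the positively oriented boundary of this sector. Cauchy's formula gives
$$h_0(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{h_0(\zeta)}{\zeta-\lambda}\,d\zeta$$
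for $\lambda>0$, and by dominated convergence also for $\lambda=0$. For nonzero $\zeta\in\Gamma$,
$$\frac1{\lambda-\zeta}=\int_0^\infty e^{t\zeta}e^{-t\lambda}\,dt,\qquad\int_0^\infty|e^{t\zeta}|\,dt=\frac1{|\zeta|\sin(1/\sigma)} .$$
Substitute this into Cauchy's formula and take the real part of the resulting measure. Since $\lambda/(1+\lambda)$ has mass 2, the filter $h$ is a diffusion filter of mass at most
$$2+Cb^2\sigma^2e^{\pi\sigma/2}\le Cb^4\delta^{-2}e^{\pi b/\delta}\le\Big(\frac{C\log^4(1/\eta)}{\eta}\Big)^{\pi/\delta}.$$
Proposition 2 completes the proof. ∎

## E Proof of Theorem 3: Separation of $s$ tones

*Upper bounds.* Let $u(\lambda)=\lambda_0/(\lambda_0+\lambda)$. The images of the stopband and the passband under $u$ lie in $[0,1]$, at distance $\omega=\frac12\tanh(\delta/2)\ge\delta/5$ from each other. On their union, let $\chi$ be the indicator of the image of the passband.

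Given an $s$-tone signal $x=\sum_jv_j$ and a node $o$, let $\nu$ be the signed measure with mass $v_j(o)$ at $u(\lambda_j)$. Then
$$(H^ix)(o)=\int u^i\,d\nu,\qquad x_+(o)=\int\chi\,d\nu .$$

Let $\nu$ and $\nu'$ be two such measures, possibly from different graphs. Their supports together consist of at most $2s$ points $z_0<z_1<\cdots$. A divided difference of $\chi$ of order $i\ge1$ vanishes if its points all lie in one band. Otherwise its extreme points are at least $\omega$ apart. By induction, its modulus is at most $(2/\omega)^i$.

The Newton interpolant of $\chi$ at these points is
$$P(u)=\sum_i\chi[z_0,\dots,z_i]\prod_{l<i}(u-z_l).$$
The moduli of its coefficients sum to at most
$$\sum_{i<2s}(4/\omega)^i\le\Lambda:=2(20/\delta)^{2s-1}.$$
Hence
$$\Big|\int\chi\,d(\nu-\nu')\Big|=\Big|\int P\,d(\nu-\nu')\Big|\le\Lambda\max_{i<2s}\Big|\int u^i\,d(\nu-\nu')\Big| .$$

So $x_+(o)$ is a well-defined function of the $2s$ moments, and it is $\Lambda$-Lipschitz in the maximum norm. McShane's extension theorem gives a function $\psi$ on $\mathbb R^{2s}$ with the same constant. Each $u^i$ is a diffusion filter of mass 1. The bound on $\mathrm{Lip}(F)$ follows from $\|H^i\|_\infty\le1$, and the bound on $\kappa_N(F)$ follows from Proposition 2.

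*Lower bounds.* Let $k_0=\lceil8s^2/\delta\rceil$ and $k_1=\lceil e^\delta k_0\rceil$. Use the hypercube and the eigenvectors $v_k$ of Appendix D.1, with $t=\lambda_0/k_0$, $M=k_1+s$ and $n=64M^4$.

Let $(i,j)$ be either $(s,s)$ or $(s-1,1)$, and put $m=i+j-1$. Choose the $i$ consecutive levels ending at $k_0$ and the $j$ consecutive levels starting at $k_1$. The first group lies in the stopband and the second in the passband. The points $\xi_k=k/k_0$ for these levels span an interval of length at most $2\delta$, and all are at least $1-s/k_0$. Define
$$x=\sum_ka_kv_k,\qquad a_k=\prod_{l\ne k}(\xi_k-\xi_l)^{-1},$$
where $k$ and $l$ range over the chosen levels.

The sum $\sum_ka_ke^{-\tau\xi_k}$ is a divided difference of order $m$ of $\xi\mapsto e^{-\tau\xi}$. By (3) and the mean value theorem for divided differences,
$$\|x\|_\infty\le2\sup_{\tau\ge0}\frac{\tau^me^{-\tau(1-s/k_0)}}{m!}\le2(1-s/k_0)^{-m}\le4 .$$

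The value $x_+(o)$ is the divided difference, at the $j$ upper points, of $\prod_l(\xi-\xi_l)^{-1}$, where the product runs over the $i$ lower points. In the derivative of order $j-1$ of this product, all Leibniz terms have the same sign. The mean value theorem therefore gives
$$|x_+(o)|\ge(2\delta)^{-m}.$$

For $(i,j)=(s,s)$, both $x_+$ and $x_+-x$ are $s$-tone signals. They are at distance at most 4, and their outputs are $x_+$ and 0. Thus $\mathrm{Lip}(F)\ge\frac14(2\delta)^{-(2s-1)}$.

For $(i,j)=(s-1,1)$, the signal $x$ itself has $s$ tones. Multiplying all weights by $k_0/k_1$ is a perturbation of size at most $2\delta$. It moves every tone into the stopband, so the output changes from $x_+$ to 0. Thus $\kappa_N(F)\ge\frac14(2\delta)^{-s}$ whenever $N\ge2^n$, and $n\le(Cs^2/\delta)^4$. ∎
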